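# Step-size dependent limits of the subgradient-splitting method for split hierarchical optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split hierarchical optimization problem of Nimana and Petrot minimizes its second objective over a subset of the range of a linear operator $A$. We study their method when this range is not closed. In our instances the first problem is trivial, and the second asks for the point of $\mathrm{Ran}(A)\cap Q$ nearest to $b$, with $Q$ closed and convex. For convolution with the Poisson kernel and $Q=L^2(0,\infty)$, the only solution is $0$. Yet with step sizes $k^{-p}$, $0<p<1$, the images of the iterates converge to the restriction of $b$ to $(\frac2\pi\log\frac1{1-p},\infty)$. For every $A$ with non-closed range we determine, up to isometry, all continuous curves that the limit can trace as $p$ varies. We also show that no prescribed nonsummable step sizes in $(0,1]$ solve all instances for such an $A$.

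*Key words and phrases:* split hierarchical optimization, non-closed range, Lavrentiev phenomenon, step size.

## 1. Introduction

Many constrained convex problems can be written as

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathrm{Fix}(T).$$

A standard method alternates an application of $T$ with a subgradient step of size $\alpha_k$, for example $\alpha_k=k^{-p}$. Convergence theorems for such schemes assume strong convexity [15], a bounded solution set in finite dimension [13], a summability condition linking the parameters to the constraint [1], or bounded iterates [6]. In these results the schedule does not affect which problem is solved.

Nimana and Petrot [8] combined this scheme with Byrne's CQ method [2] to treat the *split hierarchical optimization problem* (**SHOP**): find

$$x^*\in\arg\min_{\mathrm{Fix}(T)}f\quad\text{with}\quad Ax^*\in\arg\min_{\mathrm{Ran}(A)\cap\mathrm{Fix}(S)}g .$$

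Their Theorem 3.1 gives weak convergence for summable step sizes, although their experiment uses nonsummable ones. Besides regularity of the data, the theorem requires bounded iterates, the relation $\|x_{k+1}-x_k\|=o(\alpha_k)$, and their Assumption 3.4:

$$f(x^*)\le f(Tx)\ \text{ and }\ g(Ax^*)\le g(SAx)\quad\text{for all $x$ and all solutions $x^*$.}\tag{1.1}$$

The second constraint of **SHOP** involves $\mathrm{Ran}(A)$ rather than its closure. We show that this limits how far the hypotheses can be relaxed. We take $T=I$, $f=0$, $S=\mathrm{proj}_Q$ and $g=\frac12\|\cdot-b\|^2$. For $\alpha_k=k^{-p}$ with $0<p<1$, we prove the following.

* The relation $\|x_{k+1}-x_k\|=o(\alpha_k)$ always holds. Either boundedness or (1.1) gives $Ax_k\to Ax^*$. Both can be dropped for all $Q$ and $b$ if and only if $\mathrm{Ran}(A)$ is closed (Corollary 3.1 and Theorem 3.1).
* If the range is not closed, $\lim Ax_k$ can depend on $p$. The continuous curves $p\mapsto\lim Ax_k$ are characterized, up to isometry, by one inequality and one spectral index of $A$ (Theorem 3.2).
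* The dependence occurs for a classical convolution operator with a support constraint, where the limit has a closed form (Theorem 4.1).

Our examples lie outside the hypotheses of [8, Theorem 3.1] and do not contradict it.

The effect is an algorithmic form of the Lavrentiev phenomenon [7], in which an infimum changes on passing to a dense class of more regular competitors. Foss [4] constructed variational problems whose infimum depends continuously on a Sobolev exponent. Tsuchiya et al. [14] showed that regularized semidefinite programs with a duality gap have limiting values that depend on the ratio of two perturbations. For trilevel problems, the limit of an iteration can depend on the ratio of two weight sequences [12]. In our setting there is one vanishing sequence, $g$ is strongly convex, and the limits need not be feasible. We know of no earlier formula or classification for these limits. The mechanism in Section 4 is modelled on approximation by incomplete and weighted polynomials [10, 11].

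## 2. Mathematical preliminaries and problem formulation

**2.1. Mathematical preliminaries.** Throughout, $A:\mathcal H_1\to\mathcal H_2$ is a nonzero bounded linear operator between real Hilbert spaces. We write $d_Q$ for the distance to a set $Q$, and $\to$ for strong convergence.

The *lacunarity index* $p_A\in[0,1]$ is the supremum of those $\theta\in[0,1)$ for which the spectrum of $A^*A$ misses the open interval $(N^{-1},N^{\theta-1})$ for infinitely many $N\in\mathbb N$. For example, $p_A=0$ if the spectrum contains an interval $[0,\varepsilon]$, or if $A$ is compact and its singular values satisfy $\log\sigma_{j+1}/\log\sigma_j\to1$. Singular values $\exp(-\rho^j)$ with $\rho>1$ give $p_A=1-1/\rho$.

**Proposition 2.1.** *Suppose that $\mathrm{Ran}(A)$ is not closed. There are orthogonal vectors $e_j\in\mathcal H_1$ and powers of two $2\le\Lambda_1<\Lambda_2<\cdots$ such that the vectors $\phi_j:=Ae_j$ are orthonormal and*

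(i) $\|e_j\|^2\le2\Lambda_j$;

(ii) $\sum_j\Lambda_j\langle Au,\phi_j\rangle^2\le\|u\|^2$ *for all $u\in\mathcal H_1$;*

(iii) *if $p_A<\theta<1$, then $\Lambda_{j+1}^{1-\theta}\le2\Lambda_j$ for all large $j$.*

*Proof.* List the powers of two $\Lambda\ge2$ for which the spectral subspace of $A^*A$ belonging to $(\frac1{2\Lambda},\frac1\Lambda]$ is nonzero. There are infinitely many, because the range is not closed. Choose $e_j$ in the $j$th subspace with $\|Ae_j\|=1$. This gives the orthogonality relations and (i).

The vectors $A^*\phi_j$ are orthogonal and $\|A^*\phi_j\|^2\le1/\Lambda_j$, so Bessel's inequality gives (ii). The spectrum misses $(1/\Lambda_{j+1},1/(2\Lambda_j))$, so (iii) follows from the definition of $p_A$ with $N=\Lambda_{j+1}$. □

Section 4 uses the following case of Hörmander's theorem.

**Proposition 2.2.** [5, Theorem 4.4.2] *Let $h$ be subharmonic on an open set $D\subset\mathbb C$, and let $\int_D|\omega|^2e^{-h}<\infty$. Then $\bar\partial R=\omega$ has a solution with*

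$$\int_D|R|^2e^{-h}(1+|z|^2)^{-2}\le\int_D|\omega|^2e^{-h}.$$

**2.2. Problem formulation.** We consider the following instances of **SHOP**.

**Problem 2.1.** *Let $Q\subset\mathcal H_2$ be closed and convex, let $b\in\mathcal H_2$, and put $g:=\frac12\|\cdot-b\|^2$. Find $x^*$ such that $Ax^*$ minimizes $g$ over $\mathrm{Ran}(A)\cap Q$.*

We always assume that a solution exists. Its image $w^*:=Ax^*$ is then unique. The data $T=I$, $f=0$, $S=\mathrm{proj}_Q$ and $g$ satisfy Assumptions 3.2 and 3.3 of [8]. We will often use the identity

$$g(v)=g(w)-\langle b-w,v-w\rangle+\tfrac12\|v-w\|^2.\tag{2.1}$$

For $0<p<1$, let $Q_p$ be the set of all $v\in\mathcal H_2$ for which some sequence $\{u_n\}\subset\mathcal H_1$ satisfies

$$Au_n\to v,\qquad\|u_n\|^2+n\,d_Q^2(Au_n)=o(n^{1-p}).\tag{2.2}$$

These sets are convex and shrink as $p$ increases. A diagonal argument shows that they are closed. Moreover,

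$$\mathrm{Ran}(A)\cap Q\subset Q_p\subset\overline{\mathrm{Ran}(A)}\cap Q.$$

## 3. The subgradient-splitting algorithm and its limits

For Problem 2.1, Algorithm 3.1 of [8] takes the following form.

**Algorithm 3.1.** *Choose $x_1\in\mathcal H_1$, $\alpha_k\in(0,1]$ and $\gamma_k\in[\underline\gamma,\bar\gamma]\subset(0,\|A\|^{-2})$. For $k\ge1$, compute*

$$z_k:=\mathrm{proj}_QAx_k-\alpha_k(\mathrm{proj}_QAx_k-b),\qquad x_{k+1}:=x_k+\gamma_kA^*(z_k-Ax_k).$$

A *$p$-run* is a sequence generated with $\alpha_k=k^{-p}$, where $0<p<1$. The point $x_1$ and the admissible parameters $\gamma_k$ are arbitrary. Put

$$w_k:=Ax_k,\qquad E_k:=\tfrac{1-\alpha_k}2d_Q^2+\alpha_kg,\qquad G_k:=E_k(w_{k+1})/\alpha_k\ge g(w_{k+1}).$$

Then $x_{k+1}=x_k-\gamma_k\nabla_k$, where $\nabla_k$ is the gradient of $E_k\circ A$ at $x_k$. We use the weighted means

$$M_n[c_k]:=\frac1{\tau_n}\sum_{k\le n}\gamma_k\alpha_kc_k,\qquad\tau_n:=\sum_{k\le n}\gamma_k\alpha_k .$$

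For a $p$-run, $\tau_n$ has exact order $n^{1-p}$. The first lemma is the usual estimate for gradient steps.

**Lemma 3.1.** *For all $u\in\mathcal H_1$ and $n\ge1$,*

$$M_n\big[G_k+\tfrac12\|w_k-Au\|^2\big]+\frac{\|x_{n+1}-u\|^2}{2\tau_n}\le g(Au)+\frac{\|x_1-u\|^2+\bar\gamma n\,d_Q^2(Au)}{2\tau_n}.\tag{3.1}$$

*Proof.* The function $E_k$ has a $1$-Lipschitz gradient and is $\alpha_k$-strongly convex. Hence

$$E_k(w_{k+1})\le E_k(w_k)-\tfrac{\gamma_k}2\|\nabla_k\|^2\tag{3.2}$$

and $E_k(w_k)\le E_k(Au)+\langle\nabla_k,x_k-u\rangle-\frac{\alpha_k}2\|w_k-Au\|^2$. Together these give

$$2\gamma_k\big(E_k(w_{k+1})-E_k(Au)\big)+\gamma_k\alpha_k\|w_k-Au\|^2\le\|x_k-u\|^2-\|x_{k+1}-u\|^2 .$$

Sum over $k\le n$ and divide by $2\tau_n$. □

**Lemma 3.2.** *Every $p$-run has the following properties.*

(i) *The sequence $H_k:=\alpha_kG_k/(1-\alpha_k)$, $k\ge2$, is nonincreasing.*

(ii) *The sequence $\{w_n\}$ is bounded, and*

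$$\|x_n\|^2=O(n^{1-p}),\qquad d_Q^2(w_n)=O(n^{-p}).\tag{3.3}$$

(iii) $\|x_{n+1}-x_n\|=o(\alpha_n)$.

*Proof.* (i) We have $H_k=\frac12d_Q^2(w_{k+1})+\frac{\alpha_k}{1-\alpha_k}g(w_{k+1})$. Since $g\ge0$ and $\alpha_k$ decreases, (3.2) gives

$$H_k\le H_{k-1}-\tfrac12\underline\gamma\|\nabla_k\|^2,\qquad k\ge3.\tag{3.4}$$

(ii) Take $u=x^*$ in (3.1). This gives the bound on $x_n$, and also $\sum_{k\le n}\alpha_kG_k=O(n^{1-p})$. By (i), $H_n=O(n^{-p})$. The remaining claims follow from the formula for $H_n$.

(iii) By cocoercivity, the $k$th step does not increase the norm of the gradient of $E_k\circ A$. Also, $\nabla E_{k+1}-\nabla E_k=(\alpha_{k+1}-\alpha_k)(\mathrm{proj}_Q-b)$. Hence

$$\|\nabla_{k+1}\|\le\|\nabla_k\|+C(\alpha_k-\alpha_{k+1})$$

for some constant $C$. Fix $\kappa\in(0,1)$. By (3.4), some $k\in[\kappa n,n]$ has $\|\nabla_k\|=O(n^{-(1+p)/2})=o(\alpha_n)$. Thus $\limsup\|\nabla_n\|/\alpha_n\le C(\kappa^{-p}-1)$. Let $\kappa\to1$. □

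The next lemma links the limit of a run to the set $Q_p$.

**Lemma 3.3.** *Consider a $p$-run.*

(i) *Let $w\in Q_p$. If $\langle b-w,v-w\rangle\le0$ for every weak cluster point $v$ of $\{w_k\}$, then $w_k\to w$.*

(ii) *If $w_k\to w$, and $v$ satisfies (2.2) along some sequence of integers $n\to\infty$, then $\langle b-w,v-w\rangle\le0$.*

*Proof.* (i) Since $\{w_k\}$ is bounded, $\limsup\langle b-w,w_k-w\rangle\le0$. By (2.1), $\liminf G_k\ge g(w)$. Inserting into (3.1) a sequence that satisfies (2.2) for $w$ gives $\limsup M_n[G_k]\le g(w)$. Therefore $M_n[|G_k-g(w)|]\to0$.

Fix $\kappa\in(0,1)$. The share of $\tau_n$ carried by the indices in $[\kappa n,n]$ stays away from zero. So there are $k_n\in[\kappa n,n]$ with $G_{k_n}\to g(w)$. Lemma 3.2(i) then gives $\limsup G_n\le\kappa^{-p}g(w)$. Letting $\kappa\to1$, we obtain $\limsup g(w_n)\le g(w)$. Now (2.1) yields $w_n\to w$.

(ii) Insert $u_n$ into (3.1) and pass to the limit along the given integers. This gives $g(w)+\frac12\|w-v\|^2\le g(v)$, which is the claim by (2.1). □

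**Corollary 3.1.** *A $p$-run satisfies $w_k\to w^*$ if $\mathrm{Ran}(A)$ is closed, or if $\{x_k\}$ is bounded, or if (1.1) holds.*

*Proof.* By (3.3), the weak cluster points of $\{w_k\}$ lie in $\overline{\mathrm{Ran}(A)}\cap Q$. In the first two cases they lie in $\mathrm{Ran}(A)\cap Q$. In the third case, continuity of $\mathrm{proj}_Q$ shows that $w^*$ minimizes $g$ over $\overline{\mathrm{Ran}(A)}\cap Q$. In each case Lemma 3.3(i) applies with $w=w^*$. □

For a non-closed range, no prescribed nonsummable schedule works on all instances. This includes the choice $\alpha_k=1/k$ used in the experiment of [8].

**Theorem 3.1.** *Suppose that $\mathrm{Ran}(A)$ is not closed, and let $\alpha_k\in(0,1]$ with $\sum\alpha_k=\infty$. There is $b\ne0$ such that Problem 2.1 with $Q=\mathbb Rb$ has $w^*=0$, while every run with these step sizes satisfies $M_n[\|w_{k+1}-b\|^2]\to0$. In particular, $\{w_k\}$ does not converge weakly to $w^*$.*

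*Proof.* Choose $j_1<j_2<\cdots$ with $\sum_{k\le\Lambda_{j_i}}\alpha_k\ge i^2$, and put

$$b:=\sum_i\Lambda_{j_i}^{-1/2}\phi_{j_i},\qquad u_n:=\sum_{i:\,\Lambda_{j_i}\le n}\Lambda_{j_i}^{-1/2}e_{j_i}.$$

Proposition 2.1(ii) shows that $b\notin\mathrm{Ran}(A)$, so $\mathrm{Ran}(A)\cap Q=\{0\}$. Moreover, $\|u_n\|^2=O(\sqrt{\tau_n})$ and $\|Au_n-b\|^2\le2/n$. Hence the right side of (3.1) tends to $0$ for $u=u_n$. □

We now describe the possible limits.

**Theorem 3.2.** *Suppose that $\mathrm{Ran}(A)$ is not closed.*

(i) *Consider an instance of Problem 2.1 such that, for each $p\in(0,1)$, some $p$-run satisfies $w_k\to w(p)$. Put $\beta:=b-w^*$ and $\eta(p):=w(p)-w^*$. Then*

* (L1) *$\langle\beta-\eta(p),v-\eta(p)\rangle\le0$ whenever $v=0$, or $v=\eta(q)$ with $q>p$;*
* (L2) *$\eta$ is constant on $(0,p_A)$.*

(ii) *Conversely, let $\beta\in\ell^2$ and $\eta:(0,1)\to\ell^2$ satisfy (L1) and (L2). There are a linear isometry $U:\ell^2\to\mathcal H_2$ and a closed convex set $Q$ with $\mathrm{Ran}(A)\cap Q=\{0\}$ that have the following property. For $b=U\beta$, every $p$-run satisfies $w_k\to U\eta(p)$ whenever $\eta$ is continuous at $p$.*

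Condition (L1) implies that $\|\eta(p)\|^2\le\langle\beta,\eta(p)\rangle$ and

$$\|\eta(p)-\eta(q)\|^2\le\|\beta-\eta(q)\|^2-\|\beta-\eta(p)\|^2,\qquad p<q.$$

So $\eta$ has totally bounded range and at most countably many discontinuities. In particular, (L1) and (L2) characterize the continuous limit curves up to isometry.

*Proof of (i).* We have $w^*\in Q_p$, and (3.3) gives $w(q)\in Q_p$ for $q>p$. Lemma 3.3(ii) yields (L1).

For (L2), let $p<q<\theta<p_A$, and suppose that some $\kappa$ satisfies

$$\frac{1-\theta}{1-q}<\kappa<\frac pq.\tag{3.5}$$

Let $\{x_k\}$ be the given $p$-run. Let $N\to\infty$ through integers for which the spectrum of $A^*A$ misses $(N^{-1},N^{\theta-1})$. Denote by $u$ the spectral projection of $x_N$ belonging to $[N^{\theta-1},\infty)$. Then

$$\|u\|^2\le N^{1-\theta}\|w_N\|^2,\qquad\|Au-w_N\|^2\le\|x_N\|^2/N=O(N^{-p}).$$

Thus $Au\to w(p)$ and $d_Q^2(Au)=O(N^{-p})$. For $n=\lceil N^\kappa\rceil$, (3.5) gives $\|u\|^2+n\,d_Q^2(Au)=o(n^{1-q})$. Applying Lemma 3.3(ii) to the $q$-run, we get

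$$\langle b-w(q),w(p)-w(q)\rangle\le0.$$

Adding (L1) gives $w(p)=w(q)$.

Condition (3.5) can be met whenever $p<q$ are close enough to a given point of $(0,\theta)$. So $\eta$ is locally constant on $(0,\theta)$, and (L2) follows. □

*Proof of (ii).* If $\beta=0$, then $\eta=0$, and $Q=\{0\}$ works by (3.3). Otherwise we rescale so that $\|\beta\|=1$. Then $\|\eta(q)\|\le1$ for all $q$. For $a\in\mathcal H_2$ write $a_j:=\langle a,\phi_j\rangle$.

**Step 1: the construction.** Take an orthonormal basis $\{\varepsilon_i\}$ of $\ell^2$ indexed by the odd positive integers, with $\varepsilon_1=\beta$. Define

$$U\varepsilon_i:=\sum_{r\ge1}2^{-r/2}\phi_{i2^r}.$$

This is an isometry. A vector $a\in\mathrm{Ran}(U)$ has $a_j=0$ for odd $j$, and $a_j=\sqrt2\,a_{2j}$ for even $j$. Since $\Lambda_j\ge2^j$, Proposition 2.1(ii) gives $\mathrm{Ran}(U)\cap\mathrm{Ran}(A)=\{0\}$. (Subspaces that avoid an operator range are classical; see [3].)

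For large integers $N$, let $\ell(N)$ be the largest odd $j$ with $\Lambda_j\le\log N$. For $0<q<1$ put

$$r_j(q,N):=N^{-q/2}\max\big\{1,\sqrt{N/\Lambda_j}\big\}.$$

Define the *generator* $a(q,N)$, in the closed span of the $\phi_j$, by

$$a_j(q,N):=\begin{cases}(U\eta(q))_j,&j<\ell(N),\\ 1/j,&j=\ell(N),\\ \min\{1,r_j(q,N)\}/j,&j>\ell(N).\end{cases}$$

Let $Q$ be the closed convex hull of $0$ and all generators. The generators form a bounded set. Since $\eta$ has totally bounded range,

$$\sup_q\|a(q,N)-U\eta(q)\|\to0\quad\text{as }N\to\infty.\tag{3.6}$$

For large $n$, define $m=m(n)$ by $\Lambda_m\le n<\Lambda_{m+1}$. Then $m\to\infty$ and $m\le\log_2n$.

**Step 2: points of $Q_p$.** For $q>p$, put $u_n:=\sum_{j\le m}a_j(q,n)e_j$. By Proposition 2.1,

$$\|u_n\|^2=O(\log n+n^{1-q}),\qquad\|Au_n-a(q,n)\|^2=O(n^{-q}).$$

With (3.6), this gives $U\eta(q)\in Q_p$. As $Q_p$ is closed, $U\eta(p)\in Q_p$ at every continuity point $p$.

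**Step 3: positive functionals.** For $j\ge2$, let $\sigma_j(a)$ be the sum of $a_l$ over odd $l\in(j,2j)$, and set

$$\pi_j(a):=\begin{cases}a_j,&j\text{ odd},\\ a_j-\sqrt2\,a_{2j}+4j\,\sigma_j(a),&j\text{ even}.\end{cases}$$

Every generator $a=a(q,N)$ satisfies $\sigma_j(a)\ge0$. We claim that

$$\pi_j(a)\ge0,\qquad\text{and}\qquad\pi_j(a)\ge\min\{1,r_j(q,N)\}/j\quad\text{if }\ell(N)\le j.\tag{3.7}$$

This is clear for odd $j$. For even $j$ there are three cases.

* If $\ell(N)>2j$, then $\pi_j(a)=0$.
* If $j<\ell(N)<2j$, then $a_j\ge-1$, $\sqrt2a_{2j}\le1$ and $4j\sigma_j(a)\ge2$.
* If $\ell(N)<j$, then $\sigma_j(a)\ge a_{2j-1}\ge a_{2j}\ge0$, so $\pi_j(a)\ge a_j$.

**Step 4: cluster points.** For $0\le\theta<1$, let $K_\theta$ be the closed convex hull of $0$ and $\{\eta(q):q>\theta\}$. Let $\{x_n\}$ be any sequence satisfying (3.3), with $w_n=Ax_n$. We claim that

$$d_{UK_\theta}(w_n)\to0\quad\text{for }\theta=0\text{ and for every }\theta\text{ with }p_A<\theta<p.\tag{3.8}$$

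For each large $n$, choose a finite combination

$$a=\sum_i\lambda_ia(q_i,N_i),\qquad\lambda_i\ge0,\quad\sum_i\lambda_i\le1,\quad\|a-w_n\|=O(n^{-p/2}).$$

Proposition 2.1(ii) and (3.3) give, uniformly in $j$,

$$|a_j|=O(r_j(p,n)),\qquad|\pi_j(a)|=O(j^2r_j(p,n)).$$

Note that $r_j(p,n)=n^{-p/2}$ for $j>m$. By the *weight* of a group of terms we mean the sum of their $\lambda_i$.

(a) By (3.7), the terms with $N_i\le\log n$ have weight at most $(m+1)\sqrt{\log n}\,\pi_{m+1}(a)$, which tends to $0$. Put $\bar\eta:=\sum_i\lambda_i\eta(q_i)\in K_0$. Then (3.6) gives $\|w_n-U\bar\eta\|\to0$. This proves (3.8) for $\theta=0$.

(b) The terms with $m<\ell(N_i)<2m$ have weight at most $2m\,\sigma_m(a)\to0$. Next let $J$ be the power of two in $(m,2m]$. Every generator has a nonnegative $J$th coordinate. When $\ell(N)>2m$, this coordinate equals $J^{-1/2}\langle\beta,\eta(q)\rangle\ge J^{-1/2}\|\eta(q)\|^2$. Therefore

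$$\sum_{\ell(N_i)>2m}\lambda_i\|\eta(q_i)\|^2\le\sqrt J\,a_J\to0 .$$

So the terms with $\ell(N_i)>m$ contribute $o(1)$ to $\bar\eta$.

(c) Let $p_A<\theta<p$, and consider the terms with $\ell(N_i)\le m$ and $q_i\le\theta$. If $N_i\le n$, then $r_{m+1}(q_i,N_i)\ge n^{-\theta/2}$. By (3.7) with $j=m+1$, these terms have weight $O(m^3n^{(\theta-p)/2})$.

If $N_i>n$, then

$$r_m(q_i,N_i)\ge\rho:=(n^{1-\theta}/\Lambda_m)^{1/2}.$$

Proposition 2.1(iii) gives $\rho\le\sqrt2$ for large $n$. Since $r_m(p,n)=\rho\,n^{(\theta-p)/2}$, (3.7) with $j=m$ gives the same bound on the weight.

Both weights tend to $0$. Once the terms in (b) and (c) are deleted from $\bar\eta$, the remaining sum lies in $K_\theta$. This proves (3.8).

**Step 5: conclusion.** Applying (3.8) to constant sequences gives $\mathrm{Ran}(A)\cap Q\subset\mathrm{Ran}(U)$. Hence $\mathrm{Ran}(A)\cap Q=\{0\}$.

Now let $\eta$ be continuous at $p$, and consider a $p$-run. By (3.8), each weak cluster point of $\{w_k\}$ has the form $Uv$ with $v\in K_0$. We show that

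$$\langle\beta-\eta(p),v-\eta(p)\rangle\le0.$$

If $p\le p_A$, then $\eta$ is constant on $(0,p]$, and (L1) gives this inequality on all of $K_0$. If $p>p_A$, then $v\in K_\theta$ for $p_A<\theta<p$. So $\langle\beta-\eta(\theta),v-\eta(\theta)\rangle\le0$ by (L1), and we let $\theta\uparrow p$. Step 2 and Lemma 3.3(i) complete the proof. □

**Remark 3.1.** Fix any instance of Problem 2.1. For all but countably many $p$, the only possible strong limit of the images of a $p$-run is $\mathrm{proj}_{Q_p}b$. Indeed, let $w$ be such a limit and put $\mu(p):=\min_{Q_p}g$. For $p'<p$, (3.3) and Lemma 3.3(ii) give

$$\mu(p')\le g(w)\le\mu(p)-\tfrac12\|w-\mathrm{proj}_{Q_p}b\|^2 .$$

The claim follows at every continuity point of the monotone function $\mu$.

## 4. An explicit example

Let $\mathcal H_1=\mathcal H_2=L^2(\mathbb R)$, and define

$$(Ax)(s):=\frac1\pi\int_{\mathbb R}\frac{x(r)\,dr}{1+(s-r)^2},\qquad Q:=\{w:w=0\text{ a.e. on }(-\infty,0)\}.$$

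The operator $A$ is the Fourier multiplier $e^{-|\xi|}$. It is injective and has norm $1$. Each $Ax$ extends holomorphically to the strip $D:=\{s+it:|t|<1\}$. Hence $\mathrm{Ran}(A)\cap Q=\{0\}$, and $x^*=0$ is the only solution of Problem 2.1 for every $b$.

**Theorem 4.1.** *For these data, every $b\in L^2(\mathbb R)$ and every $p\in(0,1)$, each $p$-run satisfies*

$$Ax_k\to b\,\mathbf 1_{(s_p,\infty)}\quad\text{in }L^2(\mathbb R),\qquad s_p:=\frac2\pi\log\frac1{1-p}.$$

The point $s_p$ is the free boundary of an obstacle problem, which the next lemma solves explicitly.

**Lemma 4.1.** *There is a uniformly continuous function $h=h_p:\overline D\to[-p,1-p]$ with the following properties.*

(i) *It is subharmonic in $D$, and harmonic off the slits $(-\infty,0]$ and $[s_p,\infty)$.*

(ii) *It equals $1-p$ on $\partial D$, $-p$ on $(-\infty,0]$, and $0$ on $[s_p,\infty)$. It is negative on $(0,s_p)$.*

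(iii) *We have $h(s+it)\le|t|$. For each compact $J\subset(s_p,\infty)$ there is $c>0$ such that $h(s+it)\ge c|t|$ for $s\in J$.*

*Proof.* For $0<\mathrm{Im}\,z<1$, put

$$\psi(z):=\sqrt{\frac{1-(1-p)^2e^{\pi z}}{1-e^{\pi z}}},\qquad h(z):=-p+\mathrm{Im}\int_0^z\psi .$$

The fraction lies in the upper half-plane, and we take its root in the first quadrant. The function $\psi$ extends continuously to $0\le\mathrm{Im}\,z\le1$ except at $0$, and $|\psi(z)|\le C(1+|z|^{-1/2})$. So $h$ is uniformly continuous, with

$$\partial_sh=\mathrm{Im}\,\psi\ge0,\qquad\partial_th=\mathrm{Re}\,\psi\ge0.$$

On the two open slits and on the line $t=1$, the function $\psi$ is real and positive. Thus $h$ is constant on each of these sets, and it equals $-p$ on the left slit. As $s\to-\infty$, we have $\psi\to1$ uniformly in $t$, so $h=1-p$ on $t=1$. As $s\to+\infty$, we have $\psi\to1-p$, so $h=0$ on the right slit.

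On $(0,s_p)$ the function $\psi$ is purely imaginary and nonzero. There $h$ increases strictly and $\partial_th=0$.

Extend $h$ evenly in $t$. This gives (ii) and the stated range of values. By reflection, $h$ is harmonic across $(0,s_p)$. Every point of the slits other than $s_p$ is a local minimum, so the sub-mean inequality holds there. The single point $s_p$ is removable for a continuous subharmonic function [9]. This proves (i).

The upper bound in (iii) is the maximum principle on $0<t<1$. The lower bound holds because $\mathrm{Re}\,\psi$ is continuous and positive on $J\times[0,1]$. □

*Proof of Theorem 4.1.* **Step 1: weak cluster points vanish on $(-\infty,s_p)$.** Fix $\delta>0$ and put $F_n(s):=\int_{s-\delta}^sw_n$. Its Fourier transform is $e^{-|\xi|}$ times a product of two $L^2$ functions. Hence $F_n$ extends to a continuous function on $\overline D$, holomorphic in $D$ and bounded by $\sqrt\delta\|x_n\|$.

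Also, $|F_n|\le\sqrt\delta\|w_n\|$ on $\mathbb R$, and $|F_n|\le\sqrt\delta\,d_Q(w_n)$ on $(-\infty,0]$. Lemmas 3.2(ii) and 4.1(ii) therefore give

$$\log|F_n|^2-h_p\log n\le C$$

on $\partial D$ and on both slits, with $C$ independent of $n$.

The left side is subharmonic and bounded above on the slit strip. By the Phragmén–Lindelöf principle [9], the inequality holds throughout $D$. Since $h_p(s)<0$ for $s<s_p$, we obtain $\int_{s-\delta}^sw_n\to0$ for all such $s$ and all $\delta>0$. This proves the assertion.

**Step 2: $L^2(s_p,\infty)\subset Q_p$.** Fix $p<p'<q<1$, a number $\rho\in(0,1)$, and a real function $v\in C_c^\infty(s_q,\infty)$. As $Q_p$ is closed, it suffices to prove that $v(\rho\,\cdot)\in Q_p$. Write $h=h_q$ and $L=\log n$.

Choose $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$, and set

$$V(s+it):=\big(v(s)+itv'(s)\big)\chi(t).$$

Then $|\bar\partial V|\le C|t|$, and $h\ge c|t|$ on the support of $V$. Hence $\int_D|\bar\partial V|^2n^{-h}=O(L^{-3})$.

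Apply Proposition 2.2 with the subharmonic function $Lh$ and with $\omega=(z^2+4)\bar\partial V$. Divide the solution by $z^2+4$, whose modulus is comparable to $1+|z|^2$ on $D$. We obtain $R_n$ with

$$\bar\partial R_n=\bar\partial V,\qquad\int_D|R_n|^2n^{-h}=O(L^{-3}).$$

The function $W_n:=V-R_n$ is holomorphic, so $R_n$ is smooth. Moreover, $\int_D|W_n|^2n^{-h}=O(1)$.

For a smooth function $R$ and a disc $B\subset D$ with centre $z$ and radius $\epsilon$, the Cauchy–Pompeiu formula gives

$$|R(z)|^2\le\frac2{\pi\epsilon^2}\int_B|R|^2+8\epsilon^2\sup_B|\bar\partial R|^2.\tag{4.1}$$

We integrate (4.1) along horizontal lines in three ways.

(a) Take $R=R_n$ and $\epsilon=1/L$. By Lemma 4.1(iii), $n^h\le e$ for $|t|\le\epsilon$. Since $\bar\partial V$ is bounded and has compact support, $\|W_n-v\|^2_{L^2(\mathbb R)}=O(L^{-2})$.

(b) Take $R=W_n$ and $\epsilon=(1-\rho)/2$. Since $h\le1-q$, we get $\int_{\mathbb R}|W_n(s+it)|^2ds=O(n^{1-q})$, uniformly for $|t|\le\rho$.

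(c) Take $R=W_n$, and fix $\epsilon$ so small that $h\le-p'$ within distance $\epsilon$ of $(-\infty,0]$. Then $\int_{-\infty}^0|W_n|^2=O(n^{-p'})$.

By (b) and the Paley–Wiener theorem for a strip, $\mathrm{Re}\,W_n(\rho\,\cdot)=Au_n$ on $\mathbb R$, where $\|u_n\|^2=O(n^{1-q})$. By (a), $Au_n\to v(\rho\,\cdot)$. By (c), $n\,d_Q^2(Au_n)=O(n^{1-p'})$. So (2.2) holds.

**Step 3: convergence.** Let $w:=b\mathbf 1_{(s_p,\infty)}$. By Step 2, $w\in Q_p$. By Step 1, $\langle b-w,v-w\rangle=0$ for every weak cluster point $v$ of $\{w_k\}$. Lemma 3.3(i) gives $w_k\to w$. □

**Remark 4.1.** If $b\ne0$ almost everywhere, then different exponents give different limits, and none of them is $Ax^*$. Nevertheless, Lemma 3.2 shows that each of these runs satisfies $\|SAx_k-Ax_k\|\to0$ and $\|x_{k+1}-x_k\|=o(\alpha_k)$. Neither test detects the failure. By Corollary 3.1, the iterates $x_k$ themselves are unbounded.

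## 5. Conclusion

For Problem 2.1 with step sizes $k^{-p}$, $0<p<1$, the images of the iterates converge to $Ax^*$ on all instances exactly when $A$ has closed range. Otherwise the exponent can determine the limit, and the continuous limit curves are, up to isometry, exactly those allowed by (L1) and (L2). Theorem 3.2(ii) makes no claim at the discontinuities of a curve. For the endpoint $p=1$ we have proved only the failure stated in Theorem 3.1.
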